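# Doubly exponential cycles of the Demyanov converter for vertices in convex position

Claude

*Autonomous unpublished manuscript*

**Abstract.** Daniilidis and Petitjean proved that the successive dualizations of a finite family of polytopes enter a cycle of length at most 2, provided the extreme points are in convex position and the family contains all minimal polytopes. We show that adding one polytope with one new vertex to a suitable family of this kind can preserve convex position and yet produce a cycle whose length is doubly exponential in the number $R$ of extreme points. We also show that the longest cycle on $R$ extreme points has length $2^{\Theta(2^R/\sqrt R)}$, whether or not convex position is required. In both constructions the dimension grows with $R$.

## 1. Introduction

A *polytope* is the convex hull of a nonempty finite subset of $\mathbb R^N$. Given a finite family $\Re$ of polytopes and a direction $d\neq0$, collect from each member of $\Re$ the extreme points that maximize $\langle\cdot,d\rangle$, and let $\Omega(d)$ be the convex hull of all collected points. The *Demyanov converter* $\mathcal F$ sends $\Re$ to the dual family
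$$\mathcal F(\Re)=\{\Omega(d):d\neq0\}.$$
In nonsmooth analysis, this operation turns a min–max representation (upper exhauster) of a positively homogeneous function into a max–min representation, and conversely [3].

Fix an initial family $\Re_0$ and put $\Re_{n+1}=\mathcal F(\Re_n)$. Let $E$ be the set of all extreme points of members of $\Re_0$, and let $R=\operatorname{card}(E)$. Every later polytope has its extreme points in $E$, so the sequence $(\Re_n)$ is eventually periodic. We write $\operatorname{per}(\Re_0)$ for its least eventual period.

- **Conjecture** (Demyanov–Ryabova [3]). Every finite family of polytopes satisfies $\operatorname{per}(\Re_0)\le2$.

Sang [7] confirmed this when $E$ is affinely independent. Daniilidis and Petitjean [2] obtained the stronger conclusion $\Re_1=\Re_3$ under the two assumptions below. Here an *$r$-polytope* is one with $r$ vertices, and $r_{\min}$ is the least number of vertices of a member of $\Re_0$.

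- **(H1)** $E$ is in convex position, that is, each of its points is extreme in $\operatorname{conv}(E)$.
- **(H2)** Every $r_{\min}$-polytope with vertices in $E$ belongs to $\Re_0$.

Roshchina [6] then disproved the conjecture with a planar family of period 4, which violates both assumptions. We know of no longer cycle in the published literature, and of no published counterexample satisfying (H1).

We ask how much of the theorem of [2] survives when (H1) is kept and (H2) is relaxed. Our first result shows that the period can be enormous when (H2) is given up at a single vertex.

**Theorem 1.1 (One extra polytope).** *There is an absolute constant $\kappa$ with the following property. For every $m\ge3$ there exist integers $N,r$ and a set $E=V\cup\{\bar x\}\subset\mathbb R^N$ of $R=\kappa m$ points in convex and general position, together with a polytope $P_0$ having more than $r$ vertices, all in $E$ and including $\bar x$, such that the family*
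$$\Re_0=\{\text{all $r$-polytopes with vertices in }V\}\cup\{P_0\}$$
*has period divisible by $\operatorname{lcm}(1,2,\dots,2^m)$. In particular,*
$$\operatorname{per}(\Re_0)\ \ge\ 2^{2^{R/\kappa}}.$$

The family $\Re_0\setminus\{P_0\}$ satisfies (H1) and (H2). The family $\Re_0$ itself satisfies (H1) and contains every $r_{\min}$-polytope that avoids $\bar x$.

Our second result determines what happens when (H2) is dropped altogether. Let $L(R)$ be the largest period of a family with at most $R$ extreme points, in any dimension. Let $L_{\rm cx}(R)$ be the same maximum over families satisfying (H1).

**Theorem 1.2 (The longest cycle).** *There is an absolute constant $R_0$ such that, as $R\to\infty$,*
$$\binom{R-R_0}{\lfloor (R-R_0)/2\rfloor}\ \le\ \log_2L_{\rm cx}(R)\ \le\ \log_2L(R)\ \le\ (1+o(1))\binom{R}{\lfloor R/2\rfloor}.$$
*Hence both $L_{\rm cx}(R)$ and $L(R)$ are $2^{\Theta(2^R/\sqrt R)}$.*

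**Remark 1.3.** (i) The pigeonhole argument for eventual periodicity gives $L(R)\le2^{2^R}$. By Theorem 1.2, it loses only a factor of order $\sqrt R$ in the exponent.

(ii) The theorem yields $L(R)\le L_{\rm cx}(R+R_0+1)$ for large $R$. Thus imposing (H1) costs only a bounded number of vertices.

(iii) The families giving the lower bound have only boundedly many more extreme points than a simplex of the same dimension. This should be compared with the result of [7].

**Idea of the constructions.** Most vertices will be *passive*: whether they belong to the polytope of direction $d$ depends on $d$ but not on time. All information is carried by a bounded number of other vertices. Passive vertices called *guards* confine these to a prescribed cone of directions. Passive vertices called *walls* decide which directions can influence which others at the next iteration. For Theorem 1.1 we use this to run $2^m$ counters with different periods simultaneously. For Theorem 1.2 we run a single binary counter with one digit for each $\lfloor m/2\rfloor$-subset of an $m$-set.

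The perturbation along an exposing direction in Lemma 2.1 is the device behind the reordering results of [2]. The description of $\mathcal F$ through orderings of the vertices goes back to [7]. The upper bound in Theorem 1.2 is a short consequence of an enumeration theorem of Alekseev [1].

## 2. Preliminary results

**Notation.** Except in Subsection 4.4, the vertices lie in a finite set $E\subset\mathbb R^N$ in convex position, with $N\ge2$. We identify each polytope with its set of vertices, a subset of $E$.

We write $x(d)=\langle x,d\rangle$, and we specify a point $x$ by giving this linear form. For a given $d$, we say that $x$ is *above* $y$, and $y$ is *below* $x$, if $x(d)>y(d)$. A *top* of $P$ is a point of $P$ with no point of $P$ above it.

Let $\Omega_{n+1}(d)$ be the member of $\Re_{n+1}$ associated with $d$. Then
$$x\in\Omega_{n+1}(d)\iff x\text{ is a top of some }P\in\Re_n\text{ for the direction }d. \tag{2.1}$$
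Given a subset $V\subset E$, we set
$$f(d)=\min_{P\in\Re_0}\max_{y\in P}y(d),\qquad Y(d)=\{y\in V:y(d)\ge f(d)\}.$$

**Lemma 2.1 (Passive vertices).** *Assume that $f$ is odd and that $\Omega_1(d)\cap V=Y(d)$ for all $d\ne0$. Then $\Omega_n(d)\cap V=Y(d)$ for all $d\neq0$ and all $n\ge1$.*

**Proof.** We first recall why the converter preserves the represented function. Let $f_n(d)=\min_{P\in\Re_n}\max_{y\in P}y(d)$. By (2.1), the least value of $y(d)$ on $\Omega_{n+1}(d)$ is $f_n(d)$. Every member of $\Re_{n+1}$ meets every member of $\Re_n$, so on any member of $\Re_{n+1}$ the least value is at most $f_n(d)$. Hence
$$f_n(d)=\max_{P\in\Re_{n+1}}\min_{y\in P}y(d)=-f_{n+1}(-d).$$
As $f$ is odd, $f_n=f$ for all $n$. Consequently
$$z(d)\ge f(d)\qquad\text{for all }n\ge1\text{ and }z\in\Omega_n(d). \tag{2.2}$$
This gives $\Omega_n(d)\cap V\subset Y(d)$.

For the reverse inclusion, assume the assertion for $n$ and let $y\in Y(d)$. The directions exposing $y$ in $\operatorname{conv}(E)$ form a nonempty open set. Choose one, $e$, not parallel to $d$, and put $d_s=-d+se\ne0$.

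The continuous function $s\mapsto y(d_s)-f(d_s)$ is nonpositive at $s=0$, because $f$ is odd. It is nonnegative for large $s$, because $y$ is then the top of $E$. So it vanishes at some $s\ge0$. By the induction hypothesis, $P=\Omega_n(d_s)$ contains $y$. By (2.2), every $z\in P$ satisfies $z(d_s)\ge y(d_s)$, that is,
$$z(d)-y(d)\le s\,(z(e)-y(e))\le0.$$
Thus $y$ is a top of $P$ for $d$, and $y\in\Omega_{n+1}(d)$. $\square$

Both constructions end with a small perturbation, governed by a parameter $\theta$ in a Euclidean space. Consider strict inequalities between continuous functions of $(\theta,d)$ that are positively homogeneous in $d$. A condition built from finitely many of these by "and" and "or" will be called *strict*.

**Lemma 2.2 (Stability).** *Let $Q_\theta$ be cones such that $\{(\theta,d):d\in Q_\theta\}$ is closed. If a strict condition holds for $\theta_0$ and all $d\in Q_{\theta_0}\setminus\{0\}$, then it holds for all $\theta$ near $\theta_0$ and all $d\in Q_\theta\setminus\{0\}$.*

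**Proof.** Otherwise it fails at pairs $(\theta_k,d_k)$ with $\theta_k\to\theta_0$, $d_k\in Q_{\theta_k}$ and $\|d_k\|=1$. The set where it fails is closed, so a cluster point of $(d_k)$ contradicts the hypothesis. $\square$

## 3. Proof of the first main result (Theorem 1.1)

We first describe a machine with many different periods. We then encode it by a configuration of points and follow the iterations.

### 3.1. A machine with $2^m$ consecutive periods

Consider cells $1,\dots,m$. Cell $j$ holds a flag $p_j\in\{0,1\}$, which never changes, and a digit $c_j\in\{0,1\}$. One cell also holds a head, whose state is *carry*, *wait* or *return*. With the head at cell $j$, one step is as follows.

- *Carry*, $c_j=1$: set $c_j=0$. If $j<m$, move to cell $j+1$. If $j=m$, switch to *return*.
- *Carry*, $c_j=0$: set $c_j=1$. Switch to *wait* if $p_j=1$, and to *return* otherwise.
- *Wait*: switch to *return*.
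- *Return*: move to cell $j-1$ if $j>1$, and switch to *carry* if $j=1$.

The content of a cell is a letter of an alphabet $\Sigma$ of size 16. Its next content depends only on the cell and its neighbours. Extending the rules arbitrarily to triples containing several heads, we get a map
$$\phi:\Sigma^m\to\Sigma^m,\qquad \phi(z)_j=\phi_j(z[j]),\qquad z[j]:=(z_{j-1},z_j,z_{j+1}),$$
with indices read modulo $m$.

Let $Z_1$ be the set of the $2^m$ words with arbitrary flags, all digits $0$, and the head at cell 1 in state *carry*. This is a product set, $Z_1=\Sigma_1\times\dots\times\Sigma_m$. Put $Z_n=\phi^{n-1}(Z_1)$.

**Lemma 3.1.** *Every word of $Z_1$ is periodic under $\phi$. If $Z_{n+k}=Z_n$ for some $n,k\ge1$, then $\operatorname{lcm}(1,\dots,2^m)$ divides $k$.*

**Proof.** Between two consecutive times at which the head is at cell 1 in state *carry*, the integer $\sum_jc_j2^{j-1}$ increases by one modulo $2^m$. So a word of $Z_1$ first recurs after $2^m$ such rounds. The digit $c_j$ changes from 0 to 1 in exactly $2^{m-j}$ of them. The least period is therefore $T+\sum_jp_j2^{m-j}$, with $T$ independent of the flags. These periods are $2^m$ consecutive integers, so each positive integer up to $2^m$ divides one of them.

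The set $Z_n$ contains exactly one word for each choice of flags. Hence $Z_{n+k}=Z_n$ forces $\phi^k$ to fix every word of $Z_n$, and all the periods divide $k$. $\square$

### 3.2. Construction of the set $E$

Let $M=16^3$ and $N=2mM+2$. Write directions as $d=(t,\xi,u)$, where $t,\xi\in\mathbb R$ and $u$ has coordinates $u_{\ell,j,\beta}$ indexed by
$$\ell\in\mathbb Z_2,\qquad j\in\mathbb Z_m,\qquad\beta=(\beta_{-1},\beta_0,\beta_1)\in\Sigma^3.$$
Let $\mathcal L$ consist of the linear forms $u_{\ell,j,\beta}$ and $t\pm\xi-\sum_\beta u_{\ell,j,\beta}$. For $a\in\Sigma$ put
$$s_{\ell,j,a}=\sum_{\beta:\ \phi_j(\beta)=a}u_{\ell,j,\beta}.$$
We say that $d$ *displays the letter $a$ at $(\ell,j)$* if $s_{\ell,j,a}\ge\frac23t$. It *displays the word $z$* if, for some $\ell$, it displays $z_j$ at $(\ell,j)$ for every $j$.

Define the point $\bar x$, the *guards* $g_\lambda$ ($\lambda\in\mathcal L$) and the *walls* $y_{\ell,j,\beta}$ by
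$$\bar x=t,\qquad g_\lambda=t-\frac\lambda3,\qquad y_{\ell,j,\beta}=\frac{11}{12}\,t+2M\,u_{\ell,j,\beta}-\frac13\sum_{i=-1}^1s_{\ell-1,\,j+i,\,\beta_i}.$$
Let $V_+$ be the set of all guards and walls. It has $r=4(M+1)m$ elements. Fix one guard $g_*$ and set
$$V=\big(V_+\cup(-V_+)\big)\setminus\{-g_*\},\qquad E=V\cup\{\bar x\}.$$
Thus $\operatorname{card}(V)=2r-1$, and $R=2r=\kappa m$ with $\kappa=8(M+1)$.

In this subsection $f(d)$ denotes the median of the numbers $y(d)$, $y\in V$, and $Y(d)=\{y\in V:y(d)\ge f(d)\}$. This will agree with Section 2. Finally, put
$$Q=\{d:\text{no guard is above }\bar x\},\qquad W(\ell,z)=\{y_{\ell,j,z[j]}:j\in\mathbb Z_m\}.$$

**Proposition 3.2.** *The following hold for $E$, and remain true after any sufficiently small perturbation of its points, with $Q$ and $Y$ recomputed from the perturbed points. For every $d\in Q\setminus\{0\}$:*

*(i) $d$ displays at most one letter at each $(\ell,j)$;*

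*(ii) all guards belong to $Y(d)$;*

*(iii) if $y_{\ell,j,\beta}\notin Y(d)$, then $d$ displays $\beta_i$ at $(\ell-1,j+i)$ for $i=-1,0,1$;*

*(iv) if $d$ displays $a$ at $(\ell,j)$, then some wall $y_{\ell,j,\beta}$ with $\phi_j(\beta)=a$ is above $\bar x$.*

*Moreover:*

*(v) for all $\ell\in\mathbb Z_2$ and $z\in\Sigma^m$ there is a direction $d^{\ell,z}$ displaying $\phi(z)$, for which all points of $V\setminus W(\ell,z)$ are below $\bar x$ and $Y(d^{\ell,z})\cap W(\ell+1,\phi(z))=\emptyset$.*

**Proof.** Consider first the unperturbed points. Then $Q=\{d:\lambda(d)\ge0\text{ for all }\lambda\in\mathcal L\}$. On $Q\setminus\{0\}$ we have
$$t>0,\qquad 0\le\lambda\le2t,\qquad s_{\ell,j,a}\ge0,\qquad\sum_as_{\ell,j,a}\le t.$$
In particular, every guard has a positive value. The set $V$ consists of $g_*$ and $r-1$ opposite pairs, so at least $r-1$ of its points have nonpositive values and at least $r$ have nonnegative values.

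Call a point of $V$ *high* if it is above at least $r-1$ points of $V$, and *low* if it is below at least $r$ of them. These are strict conditions. For any configuration, high points lie in $Y(d)$ and low points do not. We have just seen that, on $Q\setminus\{0\}$, points with positive values are high and points with negative values are low.

Assertions (i)–(iv) follow, in order, from four strict conditions valid on $Q\setminus\{0\}$.

1. For $a\ne a'$, one of $s_{\ell,j,a}$ and $s_{\ell,j,a'}$ is less than $\frac23t$. Indeed, their sum is at most $t$.
2. Every guard is high.
3. Either $y_{\ell,j,\beta}$ is high, or all three numbers $s_{\ell-1,j+i,\beta_i}$ exceed $\frac23t$. Indeed, if one of them does not, then $y_{\ell,j,\beta}(d)\ge\frac{11}{12}t-\frac89t>0$.
4. Either $s_{\ell,j,a}<\frac23t$, or some $y_{\ell,j,\beta}$ with $\phi_j(\beta)=a$ is above $\bar x$. Indeed, if the first alternative fails, then $u_{\ell,j,\beta}\ge\frac{2t}{3M}$ for some such $\beta$, and $y_{\ell,j,\beta}(d)\ge\frac{11}{12}t+\frac43t-t>t$.

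By Lemma 2.2, these conditions persist under small perturbations.

For (v), take $t=1$ and $u_{\ell,j,z[j]}=1$ for every $j$, with all other coordinates zero. This direction lies in $Q$, and $s_{\ell,j,\phi(z)_j}=1$ for every $j$. The walls outside $W(\ell,z)$ have values at most $\frac{11}{12}$. Those of $W(\ell+1,\phi(z))$ have value $-\frac1{12}$, so they are low. The points of $-V_+$ have values at most $\frac1{12}$.

Now move the direction slightly into the interior of $Q$, which is nonempty, so that every guard is below $\bar x$. Call the result $d^{\ell,z}$. All requirements in (v) then follow from finitely many strict inequalities, and these persist under small perturbations. $\square$

**Lemma 3.3.** *There are arbitrarily small perturbations of $E$ in convex and general position.*

**Proof.** The set $K=\operatorname{conv}(E\cup(-E))$ is symmetric and spans $\mathbb R^N$, so it is the unit ball of a norm $\|\cdot\|_K$. Every point of $E$ lies on its boundary. Indeed, $\bar x$ and each guard attain the maximum value 1 of $K$ in one of the directions $(1,\pm1,0)$. In the coordinate direction of $u_{\ell,j,\beta}$, the points $\pm y_{\ell,j,\beta}$ have values $\pm2M$, while all others have values in $[-1,1]$. The remaining points are covered by symmetry.

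For small $\eta>0$, replace each $x\in E$ by $x/(1+\eta\|x\|)$, where $\|\cdot\|$ is the Euclidean norm. The new points are distinct and lie on the unit sphere of the strictly convex norm $\|\cdot\|_K+\eta\|\cdot\|$. Hence they are in convex position. Convex position is an open property and general position is a dense one, so a further perturbation gives both. $\square$

From now on, $E$ is a perturbation that satisfies Proposition 3.2 and is in convex and general position.

### 3.3. Description of the iterates and conclusion

Let $\Re_0$ consist of all $r$-subsets of $V$ together with
$$P_0=E\setminus\{y_{1,j,\beta}:j\in\mathbb Z_m,\ \phi_j(\beta)\in\Sigma_j\}.$$
The polytope $P_0$ contains $\bar x$ and at least $2r-1-mM\ge r$ points of $V$. Hence the function $f$ of Section 2 is the median on $V$, which is odd. Each $y\in Y(d)$ is a top of some $r$-subset of $V$, so $\Omega_1(d)\cap V=Y(d)$. By Lemma 2.1, $\Omega_n(d)$ is always either $Y(d)$ or $Y(d)\cup\{\bar x\}$.

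Put $D_n=\{d\neq0:\bar x\in\Omega_n(d)\}$. By (2.1),
$$\begin{aligned}
d\in D_1&\iff y(d)\le\bar x(d)\ \text{ for all }y\in P_0,\\
d\in D_{n+1}&\iff\text{there is }e\in D_n\text{ with }y(d)\le\bar x(d)\ \text{ for all }y\in Y(e).
\end{aligned}\tag{3.1}$$
Since $P_0$ contains the guards, Proposition 3.2(ii) and induction give $D_n\subset Q$ for every $n$.

**Proposition 3.4.** *For every $n\ge1$, the words displayed by directions of $D_n$ are exactly the words of $Z_n$.*

**Proof.** We refer to items (i)–(v) of Proposition 3.2, and read the first index of a pair $(n,j)$ modulo 2. We prove the following by induction.

> For each $d\in D_n$ there is $z\in Z_n$ such that, whenever $d$ displays a letter $a$ at $(\ell,j)$, we have $\ell\equiv n$ and $a=z_j$.

Suppose that $d\in D_1$ displays $a$ at $(\ell,j)$. The wall given by (iv) is above $\bar x$, so it is not in $P_0$. Thus $\ell=1$ and $a\in\Sigma_j$. By (i), and because $Z_1$ is a product set, the displayed letters extend to a word of $Z_1$.

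Now let $d\in D_{n+1}$. Take $e\in D_n$ as in (3.1), and let $z\in Z_n$ be a word associated with $e$. If $d$ displays $a$ at $(\ell,j)$, then (iv) and (3.1) give a wall $y_{\ell,j,\beta}\notin Y(e)$ with $\phi_j(\beta)=a$. Applying (iii) to $e$, we get $\ell-1\equiv n$ and $\beta=z[j]$. Hence $a=\phi(z)_j$, and the word $\phi(z)\in Z_{n+1}$ serves for $d$. This completes the induction and proves one inclusion.

Conversely, let $z^1\in Z_1$. Being periodic, it equals $\phi(z^0)$ for some word $z^0$. Put $z^n=\phi^n(z^0)$ and $d_n=d^{\,n,z^{n-1}}$, so that $d_n$ displays $z^n$. Since $P_0$ misses $W(1,z^0)$, item (v) gives $d_1\in D_1$. Since $Y(d_n)$ misses $W(n+1,z^n)$, item (v) and (3.1) show that $d_n\in D_n$ implies $d_{n+1}\in D_{n+1}$. $\square$

**Proof of Theorem 1.1.** Let $k=\operatorname{per}(\Re_0)$. The family $\Re_{n-1}$ determines $D_n$, which determines $Z_n$ by Proposition 3.4. Hence $Z_{n+k}=Z_n$ for large $n$, and $\operatorname{lcm}(1,\dots,2^m)$ divides $k$ by Lemma 3.1. The numerical bound follows from Nair's inequality $\operatorname{lcm}(1,\dots,n)\ge2^n$, valid for $n\ge7$ [5]. $\square$

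## 4. Proof of the second main result (Theorem 1.2)

**Extra notation.** Let $[m]=\{1,\dots,m\}$ and $T^c=[m]\setminus T$. For a collection $F$ of subsets of $[m]$, let $\uparrow\!F$ be the collection of subsets of $[m]$ that contain a member of $F$. An *up-set* is a collection $\mathcal A$ with $\uparrow\!\mathcal A=\mathcal A$. Both $\emptyset$ and the full power set $\top$ are up-sets. For up-sets $\mathcal A,\mathcal B$ define
$$\Delta(\mathcal A,\mathcal B)=\ \uparrow\!\{T^c:T\in\mathcal A\setminus\mathcal B\},\qquad \mathcal A^*=\Delta(\top,\mathcal A)=\{T:T^c\notin\mathcal A\}.$$
The map $\mathcal A\mapsto\mathcal A^*$ is the classical blocker duality [4]. We have $\mathcal A^{**}=\mathcal A$ and $\Delta(\top,\emptyset)=\top$.

For the lower bound, we build a counter from a fixed number of operations $\Delta$ (Subsection 4.1), put it in a normal form (4.2), and realize it by polytopes (4.3). The essential point is that its size does not depend on $m$.

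### 4.1. A counter of bounded size

A *circuit* is a finite set of gates, in which each gate $k$ has two sets $I_k,J_k$ of gates, neither containing $k$. For every $m$, a circuit acts on tuples of up-sets indexed by its gates:
$$\Psi(\mathcal A)_k=\Delta\Big(\bigcup_{i\in I_k}\mathcal A_i,\ \bigcup_{i\in J_k}\mathcal A_i\Big).\tag{4.1}$$

**Proposition 4.1.** *There is a single circuit which, for every $m\ge4$, has an orbit whose least eventual period is at least $2^{\binom m{\lfloor m/2\rfloor}}$.*

**Proof.** Let $h=\lfloor m/2\rfloor$, and let $\Lambda_j$ be the collection of $j$-subsets of $[m]$, with $\Lambda_{m+1}=\emptyset$. For $F\subset\Lambda_i$, put $\overline F=\{T^c:T\in F\}$. Let $\partial_jF$ be the collection of members of $\Lambda_j$ that contain, or are contained in, a member of $F$.

*Step 1: the counter.* Fix a generator $\alpha$ of the multiplicative group of the field with $2^m$ elements. Identify $K\subset[m]$ with $\sum_{i\in K}\alpha^{i-1}$. Multiplication by $\alpha$ becomes a map $\mu$ that permutes the nonempty subsets in a single cycle. It is the usual feedback shift register: if $K_*$ represents $\alpha^m$, then
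$$\mu(K)=\{i+1:i\in K,\ i<m\}\ \triangle\ \begin{cases}K_*&\text{if }m\in K,\\ \emptyset&\text{otherwise,}\end{cases}$$
where $\triangle$ is symmetric difference.

Consider pairs $(K,F)$, consisting of a nonempty pointer $K\subset[m]$ and a memory $F\subset\Lambda_h$. With $\Pi=\{K\}\cap\Lambda_h$, define the next pair by
$$F'=F\,\triangle\,\Pi,\qquad K'=\begin{cases}\{1\}&\text{if }\Pi\setminus F\ne\emptyset,\\ \mu(K)&\text{otherwise.}\end{cases}\tag{4.2}$$
Order $\Lambda_h$ by first appearance in the sequence $\{1\},\mu(\{1\}),\mu^2(\{1\}),\dots$, and read $F$ as a binary integer with its least significant digit first. Note that $\{1\}\notin\Lambda_h$.

Starting from $\{1\}$, the pointer erases ones until it meets a zero. It changes that zero to one and returns to $\{1\}$. If there is no zero, it erases the whole memory and returns to $\{1\}$ after a full turn. So between consecutive visits to $\{1\}$, the memory increases by one modulo $2^{\binom mh}$. The orbit of $(\{1\},\emptyset)$ is therefore periodic, with least period at least $2^{\binom mh}$.

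*Step 2: available operations.* A *layer* is a map between tuples of up-sets whose components have the form (4.1). We store a collection $F\subset\Lambda_i$ as the up-set $\uparrow\!F$, which determines it. Our tuples also contain a fixed number of constants. Among them are $\uparrow\!\Lambda_j$ and $\uparrow\!\Lambda_{j+1}$ for the *working levels* $j=0,1,2,h,h+1$. In particular they contain $\top=\ \uparrow\!\Lambda_0$.

Two layers can reproduce their entire input. The first outputs $\top$ and the duals of all entries, and the second dualizes again. The intermediate tuple then contains $(\uparrow\!\Lambda_j)^*=\ \uparrow\!\Lambda_{m-j+1}$ for each working level $j$. Next, we have
$$\begin{aligned}
\Delta(\uparrow\!F,\ \uparrow\!G\,\cup\uparrow\!\Lambda_{j+1})&=\ \uparrow\!\overline{F\setminus G}&&(F,G\subset\Lambda_j),\\
\Delta(\uparrow\!F,\ \uparrow\!\Lambda_{j+1})&=\ \uparrow\!\overline{\partial_jF}&&(F\subset\Lambda_i,\ i\le j).
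\end{aligned}$$
The first identity is immediate. The second holds because the maximal members of $\uparrow\!F\,\setminus\uparrow\!\Lambda_{j+1}$ are exactly the members of $\partial_jF$. Both include $F\mapsto\overline F$ as a special case.

It follows that, on working levels, two layers compute $F\setminus G$, and also $\partial_jF$ for $j\ge i$. For $j\le i$ they compute $\partial_jF$ as $\overline{\partial_{m-j}\overline F}$. In each case they can append the result to a copy of their input. Differences and the constant $\Lambda_j$ give all Boolean operations within $\Lambda_j$. Thus any fixed expression in Boolean operations and the maps $\partial_j$ between working levels is computed by a fixed sequence of layers.

*Step 3: formulas for (4.2).* Store the pointer as $\widehat K=\{\{i\}:i\in K\}\subset\Lambda_1$. For $j=h,h+1$, the collection of $j$-subsets of $K$ is
$$B_j=\Lambda_j\setminus\partial_j(\Lambda_1\setminus\widehat K).$$
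Hence $\Pi=B_h\setminus\partial_hB_{h+1}$, which gives $F'$.

The collection $\chi(G)=\partial_1\partial_0G$ equals $\Lambda_1$ if $G\neq\emptyset$, and is empty otherwise. Add the constants $\{\{1\}\}$, $\{\{m\}\}$, $\widehat{K_*}$ and, for $\ell\in\{0,1\}$,
$$O_\ell=\{\{i\}:i\equiv\ell \bmod 2\},\qquad M_\ell=\{\{i,i+1\}:i<m,\ i\equiv\ell\bmod2\}.$$
Then
$$\widehat{\mu(K)}=\Big(\bigcup_{\ell=0,1}\big[\partial_1\big(M_\ell\cap\partial_2(\widehat K\cap O_\ell)\big)\setminus O_\ell\big]\Big)\ \triangle\ \Big(\widehat{K_*}\cap\chi\big(\widehat K\cap\{\{m\}\}\big)\Big)$$
and
$$\widehat{K'}=\big(\{\{1\}\}\cap\chi(\Pi\setminus F)\big)\ \cup\ \big(\widehat{\mu(K)}\setminus\chi(\Pi\setminus F)\big).$$

*Step 4: conclusion.* We have obtained $\tau\ge2$ layers whose composition performs (4.2) and reproduces the constants. The values of the constants depend on $m$, but the layers do not.

Arrange these layers in a ring, each reading the output of the preceding one. This is a circuit. Load the gates of the last layer with the constants and the pair $(\{1\},\emptyset)$, and the other gates arbitrarily. After $\tau n$ applications of $\Psi$, the last layer holds the $n$-th iterate of (4.2). Any eventual period of this orbit of $\Psi$ is therefore a period of the counter. $\square$

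### 4.2. From circuits to labelled networks

In the geometric construction, data will be carried by vertices. The labels in the next definition record which vertices are used.

**Definition 4.2 (Network).** A *network* is a finite directed graph in which each node $c$ has two distinct labels $a_c,b_c$. Different nodes may share labels. With
$$H_c=\{b_{c_0}:c_0\to c\},\qquad X_c=\{a_c,b_c\}\cup H_c,$$
we require:

- **(N1)** $a_c,b_c\notin H_c$ for every node $c$ (so there are no loops);
- **(N2)** $a_c\in\{a_{c'},b_{c'}\}$ and $H_c\cap X_{c'}=\emptyset$ for every arc $c\to c'$.

A *state* assigns two up-sets $\mathcal A(c,a_c)$ and $\mathcal A(c,b_c)$ to each node. States evolve by
$$\mathcal O_n(c)=\Delta\big(\mathcal A_n(c,a_c),\mathcal A_n(c,b_c)\big),\qquad \mathcal A_{n+1}(c',x)=\bigcup_{c\to c',\ a_c=x}\mathcal O_n(c).\tag{4.3}$$

**Lemma 4.3.** *The gates of any circuit can be included among the nodes of a network with the following property. For every $m$ and every tuple $\mathcal B$ of up-sets indexed by the gates, some initial state satisfies $\mathcal O_{3n}(k)=\Psi^n(\mathcal B)_k$ for all gates $k$ and all $n\ge0$.*

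**Proof.** Give each gate $k$ two new labels $a_k,b_k$. A *wire* is a triple $(i,k,x)$ with either $i\in I_k$ and $x=a_k$, or $i\in J_k$ and $x=b_k$. For each wire, take a new label $\omega$ and add a path $i\to c_1\to c_2\to k$ through two new nodes, with
$$(a_{c_1},b_{c_1})=(\omega,a_i),\qquad(a_{c_2},b_{c_2})=(x,\omega).$$
For each $c\in\{c_1,c_2\}$, also add a new directed triangle and an arc from one of its nodes to $c$. The three nodes of the triangle have first label $a_c$ and three new second labels.

We check (N1) and (N2). The requirement $a_c\in\{a_{c'},b_{c'}\}$ holds by construction. For a triangle node $c$, the set $H_c$ consists of the second label of its predecessor. This label differs from $a_c,b_c$, and it lies in no $X_{c'}$ with $c\to c'$.

For the other nodes, let $\gamma_1,\gamma_2$ be the second labels of the triangle nodes pointing to $c_1,c_2$. Then
$$H_{c_1}=\{b_i,\gamma_1\},\quad X_{c_1}=\{\omega,a_i,b_i,\gamma_1\},\quad H_{c_2}=\{a_i,\gamma_2\},\quad X_{c_2}=\{x,\omega,a_i,\gamma_2\}.$$
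For a gate $k$, the set $H_k$ consists of the labels $\omega$ of the wires entering $k$. All remaining requirements now follow from $i\ne k$.

Start each triangle node in the state $(\top,\emptyset)$, each gate $k$ in the state $(\top,\mathcal B_k^*)$, and the other nodes arbitrarily. Then $\mathcal O_0(k)=\mathcal B_k$, and the triangle nodes output $\top$ at all times. Along a wire we therefore have $\mathcal O_{n+1}(c_1)=\mathcal O_n(i)^*$ and $\mathcal O_{n+2}(c_2)=\mathcal O_n(i)$. So three steps of (4.3) apply (4.1) to the outputs of the gates. $\square$

### 4.3. Realization of a network by polytopes

**Proposition 4.4.** *For every network there are integers $\nu,R_0$ with the following property. For every $m$ and every initial state, there is a family $\Re_0$ in $\mathbb R^{\nu+m}$ that satisfies (H1) and has at most $R_0+m$ extreme points, such that the state at time $n$ can be read from $\Re_n$ by a rule independent of $n$.*

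**Proof.** Let $\mathcal C$ be the set of nodes and $X$ the set of labels in use, and let $o$ be one more symbol. Let $\mathcal I$ consist of $\mathcal C$ and six spare indices, and put $\nu=\operatorname{card}(\mathcal I)$. We write $e_i$ for the standard basis vectors of $\mathbb R^{\mathcal I}$, and $\mathbf 1$ for their sum.

*Step 1: the points.* For $x\in X\cup\{o\}$, choose $v_x\in\mathbb R^{\mathcal I}$ whose coordinate at each $c\in\mathcal C$ is
$$v_x(c)=\begin{cases}0&\text{if }x\in X\setminus X_c,\\1&\text{if }x=o,\\2&\text{if }x=a_c,\\3&\text{if }x=b_c,\\4&\text{if }x\in H_c.\end{cases}$$
This is well defined by (N1), and the vectors $v_x$ are distinct. We choose the spare coordinates so that all $v_x$ are orthogonal to $\mathbf 1$ and have the same Euclidean norm. This is possible because two real numbers can have any prescribed sum together with any sufficiently large sum of squares.

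Write directions as $d=(u,w)\in\mathbb R^{\mathcal I}\times\mathbb R^m$, and put $\sigma=\sum_iu_i$. For parameters $\varepsilon\in(0,\frac14)$ and $\eta>0$, let $E$ consist of the points
$$\begin{aligned}
q_i&=u_i&&(i\in\mathcal I),\\
g_i&=3\sigma-u_i&&(i\in\mathcal I;\ \text{the \emph{guards}}),\\
y_c&=2\sigma+2u_c-(1+\varepsilon)\textstyle\sum_{c_0\to c}u_{c_0}&&(c\in\mathcal C;\ \text{the \emph{walls}}),\\
x&=3\sigma+\eta\langle v_x,u\rangle&&(x\in X\cup\{o\};\ \text{the \emph{cluster}}),\\
z_j&=w_j&&(j\in[m];\ \text{the \emph{apexes}}).
\end{aligned}$$
Here each label is identified with its point. We have $\operatorname{card}(E)=R_0+m$, with $R_0$ independent of $m$. Put $V=E\setminus X$.

We check convex position, first in $\mathbb R^{\mathcal I}$. The wall $y_c$ has coordinate 4 at $c$, and coordinates $2$ or $1-\varepsilon$ elsewhere. For $\eta=0$ the cluster collapses to $3\cdot\mathbf 1$, and the directions
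$$e_i-\mathbf 1,\qquad e_c,\qquad\mathbf 1-2e_i,\qquad\mathbf 1$$
expose $q_i$, $y_c$, $g_i$ and $3\cdot\mathbf 1$, respectively. For the third direction, note that $g_i$ has value $3\nu-5$, the walls have values at most $2\nu$, and $\nu\ge6$.

The first three assertions persist for small $\eta>0$. For small $\delta>0$, the direction $\mathbf 1+\delta v_x$ puts the cluster above all other points and gives a cluster point $x'$ the value $3\nu+\eta\delta\langle v_{x'},v_x\rangle$. It therefore exposes $x$. Adding the apexes forms successive pyramids, which preserves convex position.

*Step 2: the family.* Let $\Re_0$ consist of the following sets:

- all subsets of $V$ that contain a pair $\{o,q_i\}$ or contain all the points $q_i$;
- for each $c\in\mathcal C$, $x\in\{a_c,b_c\}$ and $T\in\mathcal A_0(c,x)$, the set
$$\{x\}\cup\big(V\setminus(\{y_c\}\cup\{z_j:j\notin T\})\big).$$

Sets of the second kind contain the pairs $\{o,q_i\}$, so
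$$f(d)=\min\Big\{\max\{o(u),\min_iu_i\},\ \max_iu_i\Big\}.$$
This is the median of $o(u)$, $\min_iu_i$ and $\max_iu_i$. It is odd and depends only on $u$, so we write $f(u)$.

Given $y\in Y(d)$, add $y$ to a set of the first kind that attains the minimum defining $f(d)$. The result is a member of $\Re_0$ with top $y$. Hence Lemma 2.1 applies and gives
$$\Omega_n(d)\cap V=Y(d)\qquad(n\ge1).\tag{4.4}$$

*Step 3: choice of $\varepsilon$ and $\eta$.* Put
$$Q_\eta=\Big\{u:\max_ig_i(u)\le\max_{x\in X}x(u)\Big\}.$$
The cone $Q_0$ is the nonnegative orthant. Say that $u$ has *type $c$* if:

- $y_c$ is above the whole cluster, while the other walls and all the $q_i$ are below it;
- $\langle v_x,u\rangle<\langle v_{x'},u\rangle$ whenever $v_x(c)<v_{x'}(c)$.

This is a strict condition in $(\eta,u)$. For $\eta>0$, its second part says that $x$ is below $x'$ whenever $v_x(c)<v_{x'}(c)$. We claim that $\varepsilon$ and $\eta$ can be chosen so that the following hold.

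- **(G1)** If $u\in Q_\eta$, then $o$ and all guards belong to $Y(d)$.
- **(G2)** If $u\in Q_\eta$ and $y_{c'}\notin Y(d)$, then $u$ has type $c$ for some $c\to c'$.
- **(G3)** For each arc $c\to c'$ there is a vector $u$ of type $c$ for which $y_{c'}(u)<f(u)$ and all guards are below the whole cluster.

First take $\eta=0$ and $u\ge0$ with $\sigma=1$. The cluster has value 3, the guards have values at least 2, and $f(u)=\max_iu_i\le1$. So $o$ and the guards have values strictly greater than $f(u)$.

If $u_c\ge1-\varepsilon$ for some $c\in\mathcal C$, then $y_c(u)\ge4(1-\varepsilon)>3$, while the other walls have values at most $2+2\varepsilon<3$. Fix $\varepsilon$ so small that every such $u$ has type $c$.

Suppose now that $y_{c'}(u)\le f(u)$. Since $y_{c'}(u)\ge1-\varepsilon$, some coordinate satisfies $u_i\ge1-\varepsilon$. The index $i$ must be a predecessor of $c'$, for otherwise $y_{c'}(u)\ge2(1-\varepsilon)>1$. Thus on $Q_0\setminus\{0\}$, either $y_{c'}(u)>f(u)$ or $u$ has type $c$ for some $c\to c'$.

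Lemma 2.2 now gives (G1) and (G2) for small $\eta>0$ and $u\ne0$. They also hold for $u=0$, since $Y(d)$ then contains $o$, all guards and all walls.

For (G3), observe that at $\eta=0$ the vector $e_c$ has type $c$ and $y_{c'}(e_c)=1-\varepsilon<f(e_c)$. A nearby vector with positive coordinates retains these properties and puts the guards below the cluster. These finitely many strict inequalities persist for small $\eta$. Fix $\eta>0$ small enough for all of the above.

*Step 4: two invariants.* Every member of $\Re_n$ that meets $X$ contains $o$ and all guards. This holds for $n=0$. If it holds for $n$, then (2.1) gives
$$\Omega_{n+1}(u,w)\cap X\ne\emptyset\ \Longrightarrow\ u\in Q_\eta,\tag{4.5}$$
and (G1) and (4.4) give it for $n+1$.

In particular, a point of $X$ that is below $o$ is never a top of a member of $\Re_n$. Hence
$$u\text{ has type }c\ \Longrightarrow\ \Omega_{n+1}(u,w)\cap X\subset X_c.\tag{4.6}$$

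*Step 5: reading the state.* Let $x\in\{a_c,b_c\}$ and $T\subset[m]$. Call a polytope $P$ a *witness for $(c,x,T)$* if
$$x\in P,\qquad y_c\notin P,\qquad v_{x'}(c)\le v_x(c)\ \text{ for all }x'\in P\cap X,\qquad\{j:z_j\in P\}\subset T.$$
Define $\mathcal A_n(c,x)$ as the collection of sets $T$ for which $\Re_n$ contains such a witness. It is an up-set, and for $n=0$ it is the prescribed one. It remains to prove that these up-sets obey (4.3).

[$\subset$] Let $P'=\Omega_{n+1}(u,w)$ be a witness for $(c',x,T')$. By (4.5), (4.4) and (G2), the vector $u$ has type $c$ for some $c\to c'$. By (4.6), $x\in X_c$.

Now $x\notin H_c$ by (N2). Also $x\ne b_c$ by (N1), since $b_c\in H_{c'}$. So $x=a_c$. Moreover $b_c\notin P'$, because $v_{b_c}(c')=4>v_x(c')$.

Put $T=\{j:w_j\le a_c(u)\}$. The point $a_c$ is a top of some $P\in\Re_n$. Since $u$ has type $c$, this $P$ is a witness for $(c,a_c,T)$. Since $P$ contains the guards, no guard is above $a_c$.

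It follows that any witness for $(c,b_c,T)$ has $b_c$ as a top. Indeed, its guards and apexes have values at most $a_c(u)<b_c(u)$, and its remaining points other than $b_c$ are below $b_c$ because $u$ has type $c$. As $b_c\notin P'$, the family $\Re_n$ contains no such witness. Therefore
$$T\in\mathcal A_n(c,a_c)\setminus\mathcal A_n(c,b_c).$$
Finally, for $j\notin T$ we have $w_j>a_c(u)>\max_iu_i\ge f(u)$. By (4.4), $z_j\in P'$, and so $j\in T'$. Thus $T'\supset T^c$, which gives $T'\in\mathcal O_n(c)$.

[$\supset$] Let $c\to c'$ and $T\in\mathcal A_n(c,a_c)\setminus\mathcal A_n(c,b_c)$. Take $u$ from (G3). Choose $w_j<f(u)$ for $j\in T$, which puts these apexes below the cluster. For $j\notin T$, choose $w_j$ so that $z_j$ is above the cluster. Put $P'=\Omega_{n+1}(u,w)$.

A witness for $(c,a_c,T)$ has $a_c$ as a top, so $a_c\in P'$. A member of $\Re_n$ with top $b_c$ would be a witness for $(c,b_c,T)$, so $b_c\notin P'$. By (4.6), every other point $x'$ of $P'\cap X$ lies in $H_c$, and then $v_{x'}(c')=0$ by (N2). By (4.4), $y_{c'}\notin P'$ and $\{j:z_j\in P'\}=T^c$.

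Hence $P'$ is a witness for $(c',a_c,T^c)$. Since $\mathcal A_{n+1}(c',a_c)$ is an up-set, it contains $\mathcal O_n(c)$. This proves (4.3). $\square$

### 4.4. The upper bound and conclusion

We use the following theorem of Alekseev [1]. If $\mathcal N(R)$ is the number of collections of subsets of an $R$-element set that are closed under pairwise intersection, then
$$\log_2\mathcal N(R)=(1+o(1))\binom R{\lfloor R/2\rfloor}.$$
By complementation, $\mathcal N(R)$ also counts the collections closed under pairwise union.

**Proof of Theorem 1.2.** Take the circuit of Proposition 4.1, the network assigned to it by Lemma 4.3, and the constant $R_0$ assigned to that network by Proposition 4.4. None of them depends on $m$.

For $R\ge R_0+4$, put $m=R-R_0$. We obtain a family $\Re_0$ satisfying (H1), with at most $R$ extreme points, such that $\Re_{3n}$ determines the $n$-th term of the orbit in Proposition 4.1. If $k=\operatorname{per}(\Re_0)$, then $\Re_{3(n+k)}=\Re_{3n}$ for large $n$. So $k$ is an eventual period of that orbit, and
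$$\log_2k\ge\binom m{\lfloor m/2\rfloor}.$$
This proves the first inequality. The points $o$, $q_i$ and $z_j$ affinely span $\mathbb R^{\nu+m}$, which also justifies Remark 1.3(iii). The second inequality holds by definition.

For the third, let $\Re_0$ be any family with at most $R$ extreme points, not necessarily in convex position. Let $\mathcal K_n$ be the collection of all unions of vertex sets of members of $\Re_n$. It is a union-closed collection of subsets of $E$.

A point $x\in E$ is an extreme point of some member of $\Re_n$, and maximizes $\langle\cdot,d\rangle$ on that member, exactly when some $K\in\mathcal K_n$ satisfies
$$x\in K\subset\{y\in E:y(d)\le x(d)\}.\tag{4.7}$$
Hence $\mathcal K_n$ determines $\Re_{n+1}$. The sequence $\Re_1,\Re_2,\dots$ therefore takes at most $\mathcal N(R)$ values, and $\operatorname{per}(\Re_0)\le\mathcal N(R)$. $\square$

**Remark 4.5.** The dimension must be unbounded in both theorems. Fix $N$. For each $x\in E$, the right-hand set in (4.7) depends only on the face containing $d$ in a central arrangement of at most $R-1$ hyperplanes. It therefore takes $O(R^{N-1})$ values. So $\Re_{n+1}$ is determined by $O(R^N)$ yes-or-no questions about $\Re_n$, and every period in $\mathbb R^N$ is at most $2^{O(R^N)}$.
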